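# The Optimal Cost of Drift in Implicit Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every kernel, how many mistakes a drifting target costs. The mistake bound of Cheng et al. for implicit online learning with kernels (ILK) charges order $BX^2$ for each unit of drift, where $B$ bounds the target and $X$ the features. We replace this charge by a spectral quantity $\Lambda\le BX^2$, using a mixture of implicit learners called MILK. The bound covers the graph-structured hinge loss on arbitrary sequences. For two labels, $\Lambda$ is optimal up to a universal constant for each individual kernel. For Gaussian and polynomial kernels on bounded domains it stays bounded as $B$ grows, and for Sobolev kernels it has a phase transition when the smoothness equals the dimension. The algorithm is not computationally efficient.

## 1 Introduction

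In round $t$ of online classification, a learner receives $x_t\in\mathcal X$, predicts a label from a finite set $\mathcal Y$, and is told the correct label $y_t$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\mathcal X\times\mathcal Y$. Hypotheses $f\in\mathcal H$ are scored by the graph-structured loss

$$L(x,y,f)=\Big(\max_{y'\ne y}\{\Delta(y,y')+f(x,y')\}-f(x,y)\Big)_+, \tag{1}$$

where the margins $\Delta(y,y')$ are symmetric and positive. An *implicit* update minimizes this loss plus a squared distance to the previous hypothesis, without linearizing the loss.

Cheng et al. [1] combine this update with weight decay to obtain ILK. They compare it with sequences $g_1,\dots,g_T$ that have norms at most $B$, cumulative loss $K$, path length at most $D_1$, and sum of squared steps at most $D_2$. Their Theorem 2 bounds the number of mistakes by

$$M\le \frac K\mu+\frac{2S_0}{\mu^2}+2\sqrt{\Big(\frac K\mu+\frac{S_0}{\mu^2}\Big)\frac{S_0}{\mu^2}},\qquad S_0=\frac{X^2}{4}\big(B^2+BD_1+B\sqrt{TD_2}\big). \tag{2}$$

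In [1], $\mu$ is a run-dependent average of differences of margins, and is at most $\max\Delta$. We use instead the smallest margin required of the comparator, and scale it to $1$. Other values are covered by dividing $K$, $B$ and the path length by that margin.

The kernel enters (2) only through the feature bound $X$, and a unit of drift costs order $BX^2$. This product of norm and path length also governs the tracking bounds of Kivinen et al. [2] and Cavallanti et al. [3], and the recent structured prediction bounds of Sakaue et al. [4]. It cannot be improved for the worst kernel. We ask what drift costs for a given kernel.

To state the answer, let

$$\mathcal Z=\{k((x,y),\cdot)-k((x,y'),\cdot):x\in\mathcal X,\ y\ne y'\},\qquad X=\sup_{z\in\mathcal Z}\|z\|<\infty .$$

A *design* is an operator $\Sigma=\frac1m\sum_{i=1}^m z_i\otimes z_i$ with $z_i\in\mathcal Z$, repetitions allowed. Writing $\lambda_i$ for its eigenvalues, define

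$$\Gamma=\sup_\Sigma\sum_i\ln(1+B^2\lambda_i),\qquad \Lambda=\sup_\Sigma\sum_i\min\{\sqrt{\lambda_i},\,B\lambda_i\}. \tag{3}$$

In this paper we prove that

$$M\le K+O(\sqrt{KS}+S),\qquad S=\Gamma+D\Lambda,\qquad D=\min\{D_1,\sqrt{TD_2}\}.$$

Since $\sum_i\lambda_i\le X^2$, we always have $S\le X^2(B^2+BD)\le4S_0$. Often $S$ is far smaller. For a Gaussian kernel on a bounded subset of $\mathbb R^d$, the order $B^2+BD$ drops to $\ln^{d+1}B+D$.

We also prove a lower bound for each kernel. With two labels and $D\ge B>1/X$, the optimal expected number of mistakes of a randomized learner is

$$K/2+\Theta\big(\sqrt{KD\Lambda}+D\Lambda\big),$$

up to one mistake and with universal constants.

## 2 Implicit Updates in a Space of Paths

We assume throughout that $BX>1$. (If $BX<1$, no comparator attains the margin on any example.) Designs with a single point then give $\Gamma\ge\ln2$ and $\Lambda\ge X$. Hence the integer $J=\lfloor S\rfloor+1$ satisfies

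$$XD\le S<J\le2S. \tag{4}$$

The algorithm is built from four ingredients.

**Paths as Vectors** We represent a moving comparator by one vector, an idea used for dynamic regret in [5, 6]. Our time variable is the distance travelled by the comparator, which the learner will have to guess. Let $\mathcal W$ be the Hilbert space of square-summable sequences $w=(w_0,w_1,\dots)$ in $\mathcal H$. Put $a_0=B$ and $\psi_0=1$, and for $j\ge1$ put

$$a_j=\min\{B,D/(\pi j)\},\qquad\psi_j(s)=\sqrt2\cos(\pi js).$$

For $s\in[0,1]$ define $E_sw=\sum_{j\ge0}a_j\psi_j(s)w_j$. This series converges uniformly because $\sum_j a_j^2<\infty$.

**Lemma 1** *If $\|g_t\|\le B$ and $\sum_t\|g_{t+1}-g_t\|\le D$, then there are $w^*\in\mathcal W$ and $0=s_1\le\dots\le s_T\le1$ such that $\|w^*\|^2\le2$, the map $s\mapsto E_sw^*$ is $D$-Lipschitz, and $E_{s_t}w^*=g_t$.*

*Proof.* The case $D=0$ is immediate. Otherwise set $s_t=D^{-1}\sum_{r<t}\|g_{r+1}-g_r\|$. Let $G:[0,1]\to\mathcal H$ interpolate linearly between the values $G(s_t)=g_t$ and stay constant after $s_T$. Let $\hat G_j=\int_0^1G\psi_j$. Parseval's identity, for $G$ in the cosine basis and for $G'$ in the sine basis, gives

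$$\sum_j\|\hat G_j\|^2\le B^2,\qquad\sum_j\pi^2j^2\|\hat G_j\|^2\le D^2.$$

Take $w^*_j=\hat G_j/a_j$. Since $a_j^{-2}\le B^{-2}+\pi^2j^2D^{-2}$, we have $\|w^*\|^2\le2$. By continuity, $E_sw^*=G(s)$ for all $s$. ∎

**The Metric** For a design $\Sigma$, define

$$F(\Sigma)=\sum_{j\ge0}\ln\det(I+a_j^2\Sigma).$$

For every $\lambda\ge0$,

$$\sum_{j\ge1}\ln(1+a_j^2\lambda)\le\int_0^\infty\ln\Big(1+\lambda\min\Big\{B,\frac D{\pi u}\Big\}^2\Big)du\le\min\Big\{D\sqrt\lambda,\ \frac2\pi BD\lambda\Big\}.$$

The two estimates in the minimum use $\int_0^\infty\ln(1+a^2/u^2)\,du=\pi a$ and $\ln(1+a)\le a$, respectively. Therefore $F(\Sigma)\le S$. We select a design by the argument of Kiefer and Wolfowitz [7].

**Lemma 2** *Some design $\Sigma$ satisfies $\sum_ja_j^2\langle z,(I+a_j^2\Sigma)^{-1}z\rangle\le J$ for all $z\in\mathcal Z$.*

*Proof.* Let $H=2X^4\sum_ja_j^4$. Choose a rational $\varepsilon\in(0,1)$ with $\varepsilon(1+H/2)\le J-S$, and a design with $F(\Sigma)\ge\sup F-\varepsilon^2$. For $z\in\mathcal Z$ let $\varphi(u)=F((1-u)\Sigma+u\,z\otimes z)$. On $[0,1]$,

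$$|\varphi''|\le\sum_ja_j^4\,\|z\otimes z-\Sigma\|_{\rm HS}^2\le H.$$

The operator at $u=\varepsilon$ is a design, so $\varphi(\varepsilon)\le\varphi(0)+\varepsilon^2$. Taylor's theorem gives $\varphi'(0)\le J-S$. On the other hand,

$$\varphi'(0)=\sum_ja_j^2\langle z,(I+a_j^2\Sigma)^{-1}z\rangle-\sum_{i,j}\frac{a_j^2\lambda_i}{1+a_j^2\lambda_i},$$

and the last sum is at most $F(\Sigma)\le S$. ∎

Fix this design. On $\mathcal W$ put $R=\bigoplus_ja_j^2\Sigma$ and $A=I+R$, and write $\|w\|_A^2=\langle w,Aw\rangle$. Lemma 2 and Cauchy–Schwarz give

$$|\langle E_sw,z\rangle|\le\sqrt{2J}\,\|w\|_A\qquad(z\in\mathcal Z,\ s\in[0,1]). \tag{5}$$

**Starting Points** The vector $w^*$ may be long in the new metric. However, it is close to one of a limited number of starting points.

**Lemma 3** *There is a set $\mathcal N\subset\mathcal W$ with $|\mathcal N|\le e^S$ such that every $w$ with $\|w\|^2\le2$ has $\|w-\hat w\|_A^2\le20$ for some $\hat w\in\mathcal N$.*

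*Proof.* The operator $R$ has finite trace. Let $r_1,\dots,r_n$ be those of its eigenvalues that are at least $1$, and let $V$ be the span of the corresponding eigenvectors. Take a maximal subset $\mathcal N$ of $\{w\in V:\|w\|\le\sqrt2\}$ whose pairwise distances in $\|\cdot\|_R$ exceed $2\sqrt2$.

In $V$, the $R$-balls of radius $\sqrt2$ around these points are disjoint and lie in the ordinary ball of radius $2\sqrt2$. Comparing volumes,

$$|\mathcal N|\le\prod_i2\sqrt{r_i}\le\prod_i(1+r_i)\le e^{F(\Sigma)}\le e^S.$$

Choose $\hat w\in\mathcal N$ within $R$-distance $2\sqrt2$ of the projection of $w$ on $V$. We have $A\preceq2R$ on $V$ and $A\preceq2I$ on $V^\perp$, so $\|w-\hat w\|_A^2\le16+4$. ∎

**Label Costs** Let $\kappa\ge2$ be the largest number of labels whose pairwise margins are all below $2$. If $\Delta$ is the distance in a graph, $\kappa$ is the clique number. In particular $\kappa=2$ for binary labels, trees and the Hamming distance. Part (ii) below lets a randomized learner exploit the gap between hinge loss and mistakes, in the spirit of van der Hoeven [8].

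**Lemma 4** *For $x\in\mathcal X$, $f\in\mathcal H$ and $0\le\xi<1$, let*

$$\ell(y)=\min\Big\{1,\ c\,\frac{(L(x,y,f)-\xi)_+}{1-\xi}\Big\}. \tag{6}$$

*(i) If $c=1/2$, then $\ell(y)+\ell(y')\ge1$ for all $y\ne y'$.*

*(ii) If $c=1-1/\kappa$, then $\sum_y(1-\ell(y))\le1$.*

*Proof.* By (1), $L(x,y,f)+L(x,y',f)\ge2\Delta(y,y')$. Since $\Delta\ge1$, the numbers $\tilde L(y)=(L(x,y,f)-\xi)_+/(1-\xi)$ also satisfy

$$\tilde L(y)+\tilde L(y')\ge2\Delta(y,y')\ge2.$$

This proves (i). For (ii), let $Q=\{y:\ell(y)<1\}$, and assume $|Q|\ge2$, as otherwise there is nothing to prove. Distinct labels in $Q$ have $2\Delta(y,y')<2/c\le4$, so $|Q|\le\kappa$. Averaging the displayed inequality over pairs gives $\sum_{y\in Q}\tilde L(y)\ge|Q|$. Hence $\sum_y(1-\ell(y))\le(1-c)|Q|\le1$. ∎

### 2.1 The MILK Algorithm

MILK ("mixture of ILK") is given $B$, $D$ and a bound $K$ on the comparator's loss. The deterministic version uses $c=1/2$ and the randomized version uses $c=1-1/\kappa$. Define $N>0$ and the learning rate $\eta$ by

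$$N=cK+20\sqrt{SN},\qquad\eta=2\sqrt{J/N}. \tag{7}$$

By (4), $N\ge400S\ge200J$, so $\eta<1$. The rounds are divided into at most $J$ consecutive phases, by a rule given below.

**Experts** An expert consists of a starting point $\hat w\in\mathcal N$ and a *clock*, which is a sequence of integers $0=i_1\le i_2\le\dots\le i_{J+1}=J$. The clock guesses that phase $b$ begins near position $i_b/J$ of the comparator's path. There are at most $e^S4^J$ experts. For each one, put

$$n_b=i_{b+1}-i_b+1,\qquad\xi_b=\frac{\eta(2+n_b)}2,\qquad\text{so that}\quad\sum_bn_b=2J,\quad\sum_b\xi_b=2\eta J. \tag{8}$$

The expert's state is $\theta=(w,v)\in\mathcal W\times\mathcal H$ with $\|v\|\le1$. The component $w$ starts at $\hat w$. The component $v$, which follows the motion inside a phase, is reset to $0$ whenever a phase begins. In phase $b$ the expert uses the hypothesis and norm

$$f_\theta=E_{i_b/J}\,w+\frac{Dn_b}{J}\,v,\qquad\|\theta\|_b^2=J\|w\|_A^2+n_b\|v\|^2,$$

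and makes the implicit update

$$\theta_t^+=\operatorname*{argmin}_{\theta=(w,v),\ \|v\|\le1}\ \tfrac12\|\theta-\theta_t\|_b^2+\eta L(x_t,y_t,f_\theta). \tag{9}$$

Its next state is $\theta_t^+$, apart from a possible reset of $v$.

**Mixture** We use exponential weights with confidences, following the specialist technique of Freund et al. [9]. All weights $p_e$ start at $1$. Round $t$, in phase $b$, proceeds as follows.

1. Expert $e$ has confidence $\beta_e=(1-\xi_b)_+$, computed from its own clock. If $\beta_e>0$, it reports the costs $\ell_e$ given by (6) for $x_t$, its hypothesis and $\xi=\xi_b$. Otherwise $\ell_e\equiv1$.
2. Compute $\bar\ell_t=\sum_ep_e\beta_e\ell_e\big/\sum_ep_e\beta_e$, with $\bar\ell_t\equiv1$ if the denominator vanishes. Both conclusions of Lemma 4 are preserved by averaging.
3. The deterministic version predicts a minimizer of $\bar\ell_t$. The randomized version draws from any distribution that gives each $y$ probability at least $1-\bar\ell_t(y)$.
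4. On receiving $y_t$, let $u_t=\bar\ell_t(y_t)$. Charge expert $e$ the amount $\beta_e\ell_e(y_t)+(1-\beta_e)u_t$, and multiply $p_e$ by $\exp(-\eta\cdot\text{charge})$. Every expert then applies (9).

Round $t$ belongs to phase $1+\lfloor(J/N)\sum_{r<t}u_r\rfloor$. Should $\sum_{r<t}u_r$ reach $N$, the algorithm predicts arbitrarily from then on. We show that this never happens when the input bounds are valid.

## 3 Theoretical Analysis

We first bound the mistakes of MILK, and then show that no learner pays less for drift.

### 3.1 Mistake Bound

The comparator class is that of [1].

**Definition 5** *$\mathcal F(T,B,D_1,D_2)$ consists of the sequences $g_1,\dots,g_T\in\mathcal H$ with $\|g_t\|\le B$, $\sum_t\|g_{t+1}-g_t\|\le D_1$ and $\sum_t\|g_{t+1}-g_t\|^2\le D_2$.*

By Cauchy–Schwarz, every such sequence has path length at most $D=\min\{D_1,\sqrt{TD_2}\}$.

**Theorem 6** *Let $BX>1$ and $S=\Gamma+D\Lambda$. Consider any sequence of $T$ examples on which some member of $\mathcal F(T,B,D_1,D_2)$ has cumulative loss at most $K$. Deterministic MILK makes*

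$$M\le K+29\sqrt{KS}+800S \tag{10}$$

*mistakes. Randomized MILK, with $c=1-1/\kappa$, satisfies*

$$\mathbb EM\le cK+20\sqrt{cKS}+400S. \tag{11}$$

*Proof.* By Lemma 4(i), a mistake of the deterministic version implies $u_t\ge1/2$. The randomized version errs with probability at most $u_t$. Also, (7) implies $\sqrt N\le\sqrt{cK}+20\sqrt S$, and hence $N\le cK+20\sqrt{cKS}+400S$. Both claims therefore follow from $\sum_tu_t<N$.

Suppose this fails, and discard all rounds after the first one at which the sum reaches $N$. The remaining rounds lie in phases $1,\dots,J$. No phase is skipped, and each contributes at most $N/J+1$ to the sum.

*Choice of an expert.* The states, weights and phases depend only on the examples, so we may select an expert in hindsight. Take $w^*$ and $s_t$ from Lemma 1, and $\hat w\in\mathcal N$ with $\|w^*-\hat w\|_A^2\le20$. If phase $b$ begins in round $t$, set $i_b=\lfloor Js_t\rfloor$. If it never begins, set $i_b=J$.

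Throughout phase $b$ we then have $i_b/J\le s_t\le(i_b+n_b)/J$. In that phase define

$$v_t^*=\frac{J}{Dn_b}\big(g_t-E_{i_b/J}w^*\big),\qquad\theta_t^*=(w^*,v_t^*),$$

with $v_t^*=0$ if $D=0$. Then $f_{\theta_t^*}=g_t$. By the Lipschitz property in Lemma 1, $\|v_t^*\|\le1$, and the path length of $v_t^*$ within the phase is at most $1$.

*One update.* By (4) and (5), for every $z\in\mathcal Z$ and every $\theta=(w,v)\in\mathcal W\times\mathcal H$,

$$|\langle f_\theta,z\rangle|\le\sqrt{2J}\,\|w\|_A+n_b\|v\|\le\sqrt{2+n_b}\,\|\theta\|_b.$$

Thus $L_t(\theta)=L(x_t,y_t,f_\theta)$ is convex and $\sqrt{2+n_b}$-Lipschitz in $\|\cdot\|_b$. The minimum value in (9) is nonnegative, and it is at least

$$\min_{r\ge0}\big\{r^2/2+\eta L_t(\theta_t)-\eta r\sqrt{2+n_b}\big\}=\eta\,(L_t(\theta_t)-\xi_b).$$

The objective in (9) is $1$-strongly convex and $\theta_t^*$ is feasible. Therefore

$$(L_t(\theta_t)-\xi_b)_+\le L(x_t,y_t,g_t)+\frac{\|\theta_t-\theta_t^*\|_b^2-\|\theta_t^+-\theta_t^*\|_b^2}{2\eta}. \tag{12}$$

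*Summation.* The $w$-parts of the numerators in (12) telescope over all rounds to at most $20J$. For the $v$-parts, consider a phase with rounds $t_0,\dots,t_1$. Since $v_{t_0}=0$, summation by parts gives

$$\sum_{t=t_0}^{t_1}\big(\|v_t-v_t^*\|^2-\|v_t^+-v_t^*\|^2\big)=2\langle v_{t_1}^+,v_{t_1}^*\rangle-\|v_{t_1}^+\|^2+2\sum_{t=t_0}^{t_1-1}\langle v_t^+,v_t^*-v_{t+1}^*\rangle\le1+2.$$

By (8), the $v$-parts contribute at most $3\sum_bn_b=6J$ in total. Writing $b(t)$ for the phase of round $t$, we obtain

$$\sum_t(L_t(\theta_t)-\xi_{b(t)})_+\le K+13J/\eta.$$

The chosen expert's charge in round $t$ is at most $c(L_t(\theta_t)-\xi_{b(t)})_++\xi_{b(t)}u_t$. This holds also when its confidence is zero. By (8) and the bound on the contribution of each phase, its total charge $C^*$ satisfies

$$C^*\le cK+13J/\eta+2\eta(N+J). \tag{13}$$

*The mixture.* All charges lie in $[0,1]$. By the definition of $\bar\ell_t$, their average under the normalized weights is exactly $u_t$. The total weight is therefore multiplied by at most $1-(\eta-\eta^2/2)u_t$ in round $t$. It starts at no more than $e^S4^J$ and ends at no less than $e^{-\eta C^*}$. Consequently,

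$$(1-\eta/2)N\le C^*+(1+\ln4)J/\eta.$$

Insert (13) and use $J\le N/4$, followed by (7) and (4):

$$N\le cK+\frac{16J}\eta+3\eta N=cK+14\sqrt{JN}\le cK+14\sqrt{2SN}<cK+20\sqrt{SN}.$$

This contradicts (7). ∎

When a moving comparator separates the data, $K=0$ and the theorem gives $M=O(\Gamma+D\Lambda)$. If $\sup_\Sigma\operatorname{tr}\Sigma^{1/2}$ is finite, the cost of a unit of drift is bounded independently of the comparator's norm.

### 3.2 Lower Bound

Let $\mathcal Y=\{\pm1\}$ and $z(x)=k((x,1),\cdot)-k((x,-1),\cdot)$, so that $L(x,y,g)=(1-y\langle g,z(x)\rangle)_+$. Here comparators are constrained only by the norm bound $B$ and the path length $D$. Define

$$\Gamma_-=\sup_\Sigma\sum_i\min\{1,B^2\lambda_i\},\qquad S_-=\Gamma_-+D\Lambda.$$

Since $\ln(1+a^2)\le\min\{a,a^2\}$ for $a\ge0$, and $\lambda_i\le X^2$, we have

$$\Gamma\le B\Lambda,\qquad\Gamma\le\Gamma_-\ln(e+B^2X^2). \tag{14}$$

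In particular, $S\le2D\Lambda\le2S_-$ whenever $D\ge B$.

**Theorem 7** *Fix any kernel with two labels, any $B>1/X$ and any $D,K\ge0$. Let $n=\lceil S_-/5120\rceil$. For every learner there are a finite sequence of examples and a comparator sequence with norms at most $B$, path length at most $D$ and cumulative loss at most $K$, such that*

$$\mathbb EM\ge\frac K2+\frac{\sqrt{Kn}}8+\frac n4-1.$$

*If the learner is deterministic, one can achieve $M\ge K+n-2$.*

We use the restricted invertibility theorem of Spielman and Srivastava [10], which strengthens a theorem of Bourgain and Tzafriri. With its parameter set to $1/2$, it states the following.

> A nonzero matrix $U$ with $m$ columns has a set of at least $\lfloor\|U\|_{\rm HS}^2/(4\|U\|_{\rm op}^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|U\|_{\rm HS}^2/(4m)$.

*Proof of Theorem 7.* Call a list of instances $(x_t)$ *shattered* if, for every choice of signs $(\sigma_t)$, some sequence with norms at most $B$ and path length at most $D$ has $\langle g_t,z(x_t)\rangle=\sigma_t$ for all $t$. We first construct a shattered list of length $n$.

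*Short paths.* Suppose $D\le B$. Fix a design $\Sigma$, formed from vectors $z(x_1),\dots,z(x_m)$, and an integer $q\ge1$. Put $b_0=B/2$ and $b_j=D/(2\pi j)$ for $1\le j<q$. The functions $\psi_0,\dots,\psi_{q-1}$ are orthonormal under the uniform distribution on the times $s_l=(l-\frac12)/q$, $1\le l\le q$. Hence the $mq$ vectors

$$\zeta_{i,l}=\big(b_j\psi_j(s_l)z(x_i)\big)_{0\le j<q}$$

have second moment $P=\bigoplus_{j<q}b_j^2\Sigma$. Let $U$ have columns $(I+P)^{-1/2}\zeta_{i,l}$. Then $\|U\|_{\rm op}^2\le mq$ and $\|U\|_{\rm HS}^2=mq\tau$, where

$$\tau=\sum_i\sum_{j<q}\frac{b_j^2\lambda_i}{1+b_j^2\lambda_i}.$$

By restricted invertibility, some $\lfloor\tau/4\rfloor$ columns have Gram matrix at least $(\tau/4)I$. The corresponding vectors $\zeta_{i,l}$ do too, because $(I+P)^{-1/2}$ is a contraction. Any signs on these vectors can therefore be realized as $\langle w,\zeta_{i,l}\rangle$ with $\|w\|\le1$.

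For such a $w$, let $G(s)=\sum_{j<q}b_j\psi_j(s)w_j$. Then $\int_0^1\|G'\|^2\le D^2/4$, so the path $G$ has length at most $D/2$. Its mean has norm at most $B/2$, so $\|G(s)\|\le B$ everywhere. Moreover $\langle G(s_l),z(x_i)\rangle=\langle w,\zeta_{i,l}\rangle$. The selected instances, sorted by their times $s_l$, are thus shattered.

To estimate $\tau$, use $a/(1+a)\ge\frac12\min\{1,a\}$ and keep the terms with $j\le D\sqrt{\lambda_i}$. For large $q$ this gives

$$\tau\ge\frac1{8\pi^2}\sum_i\Big(\min\{1,B^2\lambda_i\}+\lfloor D\sqrt{\lambda_i}\rfloor\Big).$$

Each summand is at least $D\min\{\sqrt{\lambda_i},B\lambda_i\}$. Indeed, it is at least $D\sqrt{\lambda_i}$ if $B^2\lambda_i\ge1$, and at least $B^2\lambda_i\ge DB\lambda_i$ otherwise. As $8\pi^2<80$, a suitable design achieves

$$\tau\ge\max\{\Gamma_-,D\Lambda\}/80\ge S_-/160.$$

Since $BX>1$, a shattered list of length one also exists. So there is one of length at least $\max\{1,\lfloor S_-/640\rfloor\}\ge S_-/1280$.

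*Long paths.* If $D>B$, concatenate $h=\lfloor(D+2B)/(3B)\rfloor$ copies of the list constructed for path length $B$. Realizing the signs separately on each copy takes path length at most $hB+2(h-1)B\le D$. Since $h\ge\max\{1,D/(4B)\}$, the resulting list has length at least $S_-/5120$. In both cases, keep the first $n$ instances.

*Deterministic learners.* Present the list, and then repeat its last instance $2\lfloor K/2\rfloor$ more times. Always contradict the prediction. Choose the comparator that realizes the majority label at each position of the list. It loses $2$ on each minority label and nothing otherwise, for a total of at most $K$. The learner makes $n+2\lfloor K/2\rfloor$ mistakes.

*Randomized learners.* Split $\lfloor K/2\rfloor$ as evenly as possible into nonnegative integers $r_1,\dots,r_n$. Present the $i$th instance with independent fair labels until both labels have appeared at least $r_i$ times. If $r_i=0$, present it once. The comparator that realizes the majority labels loses $2\sum_ir_i\le K$.

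For $r\ge1$, the expected number of presentations is $2r$ plus twice the expected shortfall of the rarer label after $2r$ tosses. This equals

$$2r+2r\binom{2r}{r}4^{-r}\ge2r+\sqrt r.$$

Every presentation causes a mistake with conditional probability $1/2$. Hence, averaged over the labels,

$$\mathbb EM\ge\lfloor K/2\rfloor+\tfrac12\sum_i\max\{1,\sqrt{r_i}\}.$$

Since $r_i\ge\lfloor K/(2n)\rfloor$, each maximum is at least $\frac12\big(1+\sqrt{K/(4n)}\big)$. This gives the stated bound on average. The random sequence is almost surely finite, so the bound holds for some fixed finite sequence. ∎

## 4 Examples

Take two labels and $k((x,y),(x',y'))=\frac14yy'k_0(x,x')$, so that $\langle z(x),z(x')\rangle=k_0(x,x')$. Orders of growth refer to $B\to\infty$ with the kernel and domain fixed, uniformly in $D$.

Suppose $k_0$ has a feature map whose $i$th coordinate has square at most $\gamma_i$. Every design then has diagonal entries at most $\gamma_i$. The functions summed in (3) are concave and increasing, so Jensen's inequality gives

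$$\Gamma\le\sum_i\ln(1+B^2\gamma_i),\qquad\Lambda\le\sum_i\min\{\sqrt{\gamma_i},B\gamma_i\}. \tag{15}$$

**Linear and Polynomial Kernels** If the feature space has dimension $m$, concavity and $\sum_i\lambda_i\le X^2$ give

$$S\le m\ln(1+B^2X^2/m)+\sqrt m\,XD.$$

**Gaussian Kernels** Let $k_0(x,x')=e^{-\|x-x'\|^2/2}$ on the ball of radius $r$ in $\mathbb R^d$. The features $e^{-\|x\|^2/2}x^\omega/\sqrt{\omega!}$, indexed by multi-indices $\omega$, have $\gamma_\omega=r^{2|\omega|}/\omega!=O(e^{-|\omega|})$. By (15),

$$S=O(\ln^{d+1}B+D).$$

**Sobolev Kernels** On the $d$-dimensional torus, for $\alpha>d/2$, let

$$k_0(x,x')=\sum_{\omega\in\mathbb Z^d}(1+\|\omega\|^2)^{-\alpha}\cos\big(2\pi\langle\omega,x-x'\rangle\big).$$

The trigonometric features give (15) with $\gamma_i\asymp i^{-2\alpha/d}$. Conversely, the eigenvalues of a uniform grid design are the sums of the Fourier coefficients over residue classes. On fine grids they dominate any prescribed finite set of coefficients. Splitting the sums at $i=B^{d/\alpha}$ yields

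$$S\asymp S_-\asymp B^{d/\alpha}+D\cdot\begin{cases}B^{d/\alpha-1}&\text{if }d/2<\alpha<d,\\ \ln B&\text{if }\alpha=d,\\ 1&\text{if }\alpha>d.\end{cases}$$

For these kernels Theorems 6 and 7 match for every $D\ge0$, including the logarithm in the critical case.

**A Single Run of ILK** These gains cannot come from a better analysis of ILK itself, as a standard orthogonality argument shows. Take the linear kernel on the unit ball of $\mathbb R^3$, and count a zero score as a mistake, as in [1]. Whatever its parameters, ILK rescales its hypothesis $f$ and adds a multiple of the current instance.

Choose $g$ of norm $B$ orthogonal to $f$. Present positive examples $z$ of unit norm, each orthogonal to the current $f$ and satisfying $\langle g,z\rangle=1$. After $t$ rounds, let $\alpha_1,\dots,\alpha_t$ be their coefficients in $f$. Then $\|f\|^2\ge\sum_i\alpha_i^2$ and $\langle g,f\rangle=\sum_i\alpha_i$. The component of $g$ orthogonal to $f$ therefore has squared norm at least $B^2-t$, and the next example exists while $t\le B^2-1$.

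Choosing a new $g$ costs path length at most $2B$. So ILK can be forced to make $\lfloor B^2\rfloor(1+\lfloor D/(2B)\rfloor)$ mistakes with $K=0$. On the same sequence MILK makes $O(\ln B+D)$.

## 5 Outlook and Discussion

We replaced the term $X^2(B^2+BD_1+B\sqrt{TD_2})$ in the mistake bound of [1] by $\Gamma+D\Lambda$, and showed that the coefficient $\Lambda$ has the optimal order for every kernel with two labels.

Log-determinants such as $\Gamma$ are familiar from the second-order Perceptron [11], which Moroshko and Crammer [12] extended to drifting targets. Those bounds contain the comparator's squared scores, which can be as large as $B^2X^2$ per round in the class considered here. Recent dynamic regret bounds for curved losses [13, 14] and kernel regression [15] rely on curvature that the hinge loss lacks. Running exponential weights over a coarse net, with local learners around its points, is an idea of Gaillard and Gerchinovitz [16]. The quantity $\operatorname{tr}\Sigma^{1/2}$ also appears in the stochastic theory of tracking a random walk with a Kalman filter [17]. To our knowledge, its truncation $\Lambda$ has not previously been identified as the adversarial cost of drift.

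Several limitations remain. MILK runs $e^{O(S)}$ experts, needs $K$, $B$ and $D$ in advance, and uses a design computed from the instance space. Its numerical constants exceed those of (2), so the gain in (10) requires $S$ to be substantially smaller than $S_0$. The lower bound covers two labels and the path-length constraint, with no restriction on $T$ or $D_2$. Finally, when the drift is so small that $\Gamma$ dominates $D\Lambda$, the two bounds may differ by the logarithm in (14). The main open question is whether the cost $\Lambda$ can be attained in polynomial time.
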